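# A Short Proof of the Cost Bound for Localized Natural Policy Gradient in General-Sum Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Let each player of a finite-horizon linear-quadratic (LQ) game on a graph run natural policy gradient while ignoring all players more than $\kappa$ hops away. The main theorem of Shibl, Suttle and Gupta states that the resulting costs differ from the Nash costs by at most $\Delta\Psi^\kappa\|x_0\|^2$. We give a short, self-contained proof. When the data are multiplied by a complex number $z$, the two costs stay bounded on a disc and share their low-order Taylor coefficients, so the maximum principle bounds their difference. We obtain the smaller bound $L2^{-\kappa}\|x_0\|^2$, where $L$ bounds the norms of the data. It holds on every graph and extends to expected costs with noise. We use the noise condition of the original model, and show by example that the theorem is false without it.

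**Keywords:** Linear quadratic games, Nash equilibria, natural policy gradient, maximum principle.

## 1. Introduction

In an LQ game, several agents steer one linear system and each pays its own quadratic cost. The feedback Nash equilibrium (NE) solves coupled Riccati equations (Başar and Olsder, 1999). Gradient play can fail to find it (Mazumdar et al., 2020), but natural policy gradient succeeds under a condition on the noise (Hambly et al., 2023). Each update, however, involves every agent.

Several works show that distant agents matter little. For a single team, Shin et al. (2023) prove exponential decay of the optimal gain, and Zhou and Matias (2026) prove decay of the optimal responses. For other models of games on sparse graphs, see Cirant and Redaelli (2024, 2026) and Neuman and Tuschmann (2026).

Shibl, Suttle and Gupta (2025), abbreviated SSG, localize the algorithm of Hambly et al. Their main result, Theorem 8, bounds the resulting change in cost. Their argument, the only one we know of, follows Shin et al. It bounds the singular values of a KKT matrix on a space-time graph, applies a decay theorem for inverses of banded matrices, sums the gain errors over spheres of the graph, and telescopes the cost along trajectories.

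This paper replaces those steps by one norm induction, one observation about walks, and the maximum principle. No result of SSG is used. The principle that bounded analytic functions with matching Taylor coefficients give spatial decay is borrowed from work on spin systems; see Barvinok (2016), Harrow et al. (2019) and especially Regts (2021). Expanding Nash strategies in a coupling parameter is also classical (Özgüner and Perkins, 1977; Srikant, 1991). Zaman et al. (2024) showed that the noise condition implies a form of diagonal dominance, and proved convergence backward in time. Lemmas 2 and 5 below are variants of those two ideas.

One point of scope should be stated at once. SSG's theorem is posed in the setting of their Section 2, which contains Assumptions 1–4, but it names only Assumptions 2 and 3 and their gain estimate, Theorem 7. We prove it in the full setting, without assuming Theorem 7. If Assumption 4 is omitted, the statement is false, even when the conclusion of Theorem 7 is granted.

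Section 2 gives the model and Section 3 the proof. Section 4 contains the counterexamples, and Section 5 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm or its induced norm, also over $\mathbb C$. The transpose $^\top$ never includes conjugation. Superscripts index agents and subscripts index time. The graph distance is $d(i,j)$, and $\mathcal N_i^\kappa=\{j:d(i,j)\le\kappa\}$. In particular, $\mathcal N_i^\infty$ contains all agents. Divisibility always refers to analytic functions.

## 2. Model

### 2.1. N-Player General-Sum Linear-Quadratic Games

There are $N\ge2$ agents on the nodes of a graph, and the horizon is $T\ge1$. Each agent owns a block of the state $x_t\in\mathbb R^n$, so $n\ge2$. The dynamics are

$$x_{t+1}=Ax_t+\sum_jB^ju^j_t+w_t .$$

Agent $i$ pays $\sum_{t=0}^{T}x_t^\top Q^ix_t+\sum_{t=0}^{T-1}(u^i_t)^\top R^iu^i_t$. We assign the input $u^j$ to node $j$. As in SSG's analysis, the data have *bandwidth at most one*: a block of $A$, $B^j$ or $Q^j$ is zero if its row node and column node are more than one hop apart.

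**Assumption 1.** The vectors $x_0,w_0,w_1,\dots$ are independent centered Gaussians. The covariance of $x_0$ is $X_0\succ0$, and that of each $w_t$ is $W\succ0$.

**Assumption 2.** For some $L>0$, $\alpha\in[0,1)$ and $\gamma\in(0,1)$,

$$\|A\|,\|B^i\|,\|Q^i\|,\|R^i\|\le L,\qquad Q^i\succeq\frac{L^3(1+L^2)}{(1-\alpha)^2}I,\qquad R^i\succeq\gamma I .$$

Also, with $B=[B^0\cdots B^{N-1}]$, the pairs $(A,B)$ and $(A^\top,(Q^i)^{1/2})$ are $(L,\alpha)$-stabilizable. For $(A,B)$ this means that some $K$ with $\|K\|\le L$ satisfies $\|(A-BK)^t\|\le L\alpha^t$ for all $t\ge1$.

We have included here the lower bounds that SSG impose when defining the costs. Our proof does not use stabilizability. The two bounds on $Q^i$ force $L^2(1+L^2)\le1$, so

$$L^2\le0.6181. \tag{1}$$

For a profile $K$ of policies $u^j_t=-K^j_tx_t$, define the closed-loop matrices and cost matrices by

$$G_t=A-\sum_jB^jK^j_t,\qquad V^i_t=Q^i+(K^i_t)^\top R^iK^i_t+G_t^\top V^i_{t+1}G_t,\qquad V^i_T=Q^i. \tag{2}$$

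The noise-free cost from $x_0$ and the expected cost are

$$J^i(K)=x_0^\top V^i_0x_0,\qquad C^i(K)=\operatorname{Tr}(X_0V^i_0)+\sum_{t=1}^T\operatorname{Tr}(WV^i_t). \tag{3}$$

SSG's proof works with the first, while their objective is the second. We bound both.

### 2.2. Natural Policy Gradient Algorithm

Given the current gains, SSG's Algorithm 1 computes

$$F^i_t=A-\sum_{j\in\mathcal N_i^\kappa}B^jK^j_t,\qquad P^i_t=Q^i+(K^i_t)^\top R^iK^i_t+(F^i_t)^\top P^i_{t+1}F^i_t,\qquad P^i_T=Q^i. \tag{4}$$

With step size $\tau$, it then replaces each $K^i_t$ by $K^i_t-2\tau\big(R^iK^i_t-(B^i)^\top P^i_{t+1}F^i_t\big)$. Its stationary points are the solutions of (4) and

$$K^i_t=(R^i)^{-1}(B^i)^\top P^i_{t+1}F^i_t. \tag{5}$$

For $\kappa=\infty$ this is the algorithm of Hambly et al., and (4)–(5) are the coupled Riccati equations.

**Assumption 3.** For $\kappa=\infty$, equations (4)–(5) have a unique solution $K^*$.

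This solution is the feedback NE (Başar and Olsder, 1999, Corollary 6.4). We write $G^*_t$ and $V^{i*}_t$ for its matrices in (2). Let $\sigma_X$, $\sigma_Q$ and $\sigma_R$ be the least eigenvalues occurring in $\{X_0,W\}$, $\{Q^i\}$ and $\{R^i\}$, respectively. Put $\gamma_B=\max_i\|B^i\|$, and let $\Sigma=\sum_{t=0}^T\mathbb E[x_tx_t^\top]$ under $K^*$.

**Assumption 4 (noise condition).** For the initial gains $K^{(0)}$ and some $\delta>0$,

$$\frac{\sigma_X^5}{\|\Sigma\|}>20(N-1)^2T^2n\,\frac{\gamma_B^4(\max_iC^i(K^*)+\theta)^4}{\sigma_Q^2\sigma_R^2}\left(\frac{\bar\rho^{2T}-1}{\bar\rho^2-1}\right)^2,$$

where $\theta=\max_i\{C^i(K^{i,(0)},K^{-i*})-C^i(K^*)\}$ and

$$\bar\rho=\max\{\max_t\|G^*_t\|,\,1+\delta\}+N\gamma_B\sqrt{\frac{T\theta}{\sigma_X\sigma_R}}+\frac1{20T^2}.$$

About $\theta$ and $\bar\rho$ we use only that $\theta\ge0$, by the Nash property, and that $\bar\rho>1$.

## 3. Analysis of the Algorithm

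We will see that (4)–(5) have a unique solution $K^\kappa$ and that the algorithm converges to it. SSG use $K^{i\kappa}$ both for this limit and for a truncation of the Nash gain, so we treat the two together. To *truncate* a gain of agent $j$ is to set to zero its columns belonging to nodes outside $\mathcal N_j^\kappa$.

A **$\kappa$-profile** is a profile in which each agent $j$ uses $K^{j*}$, $K^{j\kappa}$, or the truncation of one of them. This covers both unilateral and simultaneous departures from the NE. Define

$$q=\max_i\|Q^i\|,\qquad \lambda=\frac{70\,TN\gamma_B^2q}{\sigma_R},\qquad v=\operatorname{Tr}(X_0+TW).$$

If $\lambda=0$, all gains in (5) vanish and the cost bounds are trivial. We therefore take $\lambda>0$.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $r\in[1,2]$ satisfy $\mu:=1.35\,r^2L^2<1$. Then for every integer $\kappa\ge0$, every $\kappa$-profile and all $i,t$,*

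$$\|V^i_t-V^{i*}_t\|\le\frac{4q\mu}{1-\mu}\,\lambda\,r^{-\kappa-4}.$$

The proof uses three lemmas. The first says that the noise condition makes the coupling weak.

**Lemma 2.** *We have $\lambda\le1$ and $\lambda v\le2\,\mathbb E\|x_0\|^2$.*

**Proof.** Put $Y=X_0+TW$. Then $\Sigma\succeq Y\succeq2\sigma_XI$, so $\|\Sigma\|\ge2\sigma_X$ and $v\ge4\sigma_X$. Choose $i$ with $\|Q^i\|=q$. Splitting $Q^i=\sigma_QI+(Q^i-\sigma_QI)$ gives

$$C^i(K^*)\ge\operatorname{Tr}(Q^iY)\ge\sigma_Qv+2\sigma_X(q-\sigma_Q)\ge\tfrac12\sigma_Qv+2\sigma_Xq\ge2\sqrt{\sigma_X\sigma_Qqv}.$$

Insert this in Assumption 4, using $N-1\ge N/2$ and $n\ge2$. We get $\sigma_X^4/2>160\,\sigma_X^2(\lambda v/70)^2$, hence $\lambda v<4\sigma_X$. Finally, $4\sigma_X\le v$ and $4\sigma_X\le2\operatorname{Tr}X_0$. ∎

Now **deform** equations (2), (4) and (5) by the substitution

$$A\to zA,\qquad B^j\to zs_jB^j,\qquad Q^j\to zQ^j,$$

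where $z$ and the $s_j$ are complex. Let $\mathcal D$ be the polydisc $|z|\le r$, $|s_j|\le\lambda^{-1/2}$. By Lemma 2 it contains the original game, $z=s_j=1$.

**Lemma 3.** *For every $\kappa\le\infty$, the deformed equations (4)–(5) have a unique solution at each point of $\mathcal D$. It is analytic near $\mathcal D$, and $\|P^i_t\|\le2qT$ for $t\ge1$. Every deformed $\kappa$-profile satisfies $\|V^i_t-zQ^i\|\le2q\mu/(1-\mu)$ on $\mathcal D$.*

**Proof.** Let $p_T=2q$ and $p_t=2q+\mu p_{t+1}$. Then $p_t\le2q/(1-\mu)$ for all $t$, and $p_t\le2qT$ for $t\ge1$. We show by backward induction that $\|P^i_t\|,\|V^i_t\|\le p_t$ for all agents, all $\kappa$ and all $\kappa$-profiles. This is clear at time $T$.

Assume it at time $t+1$, and write $p=p_{t+1}$. By the definition of $\lambda$,

$$\frac{|zs_j|^2\gamma_B^2\,p}{\sigma_R}\le\frac{8qT\gamma_B^2}{\lambda\sigma_R}=\frac4{35N}. \tag{6}$$

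Eliminating the gains at time $t$ leaves the linear system

$$F^i_t=zA-\sum_{j\in\mathcal N_i^\kappa}(zs_j)^2B^j(R^j)^{-1}(B^j)^\top P^j_{t+1}F^j_t .$$

By (6), the right side is a contraction with factor $4/35$ in the norm $\max_i\|F^i_t\|$. So the solution is unique, is analytic by Cramer's rule, and satisfies $\|F^i_t\|\le b:=\frac{35}{31}rL$. By (5), (6) and $N\ge2$,

$$\|zs_jB^jK^j_t\|\le\frac{4b}{35N},\qquad\|(K^j_t)^\top R^jK^j_t\|\le\frac2{35}b^2p .$$

Truncation is right multiplication by an orthogonal projection, so it preserves both bounds. Every $\kappa$-profile therefore has $\|G_t\|\le rL+\frac4{35}b=b$. Now (2) and (4) give

$$\|P^i_t-zQ^i\|,\ \|V^i_t-zQ^i\|\le\tfrac{37}{35}b^2p=\tfrac{1295}{961}r^2L^2p\le\mu p .$$

Since $\|zQ^i\|\le2q$, this closes the induction and proves the last claim. ∎

The graph enters only through the next lemma.

**Lemma 4.** *For every deformed $\kappa$-profile $K$, the difference $K^i_t-K^{i*}_t$ is divisible by $z^{\kappa+1}$.*

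**Proof.** Consider the deformed equations (4)–(5), with radius $\kappa$ or $\infty$. All of $F^i_t$, $K^i_t$ and $P^i_t$ are divisible by $z$, so the equations express each Taylor coefficient in $z$ through coefficients of lower order. By induction, the coefficient of $z^m$ is a finite signed sum of matrix products. Each product has exactly $m$ factors from $A$, $s_jB^j$, $Q^j$ and their transposes, and possibly some factors $(R^j)^{\pm1}$.

Expand such a product in blocks. Each of the $m$ factors moves at most one hop, and $(R^j)^{\pm1}$ stays at node $j$. So a nonzero term traces a walk of at most $m$ steps from its row node to its column node. This walk visits every $j$ for which $s_j$ occurs in the product.

Let $m\le\kappa$. The walk cannot end more than $\kappa$ hops from its start, so truncation does not change the coefficient of $z^m$ in a gain. It remains to compare $K^\kappa$ with $K^*$.

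Their coefficients of $z^m$ are polynomials in the $s_j$. In any monomial that occurs, the indices form a set $S$ of nodes at pairwise distance at most $\kappa$. To compute the coefficient of that monomial, we may set $s_j=0$ for $j\notin S$. Then $K^j_t=0$ for $j\notin S$, while $S\subseteq\mathcal N_i^\kappa$ for $i\in S$. The agents in $S$ thus obey the same closed system of equations for radius $\kappa$ as for radius $\infty$, so the coefficients agree. ∎

**Proof for Theorem 1:** Set every $s_j=s$, and let $H_t(z,s)=V^i_t-V^{i*}_t$. By (2), $H_T=0$ and

$$\begin{aligned}H_t={}&(K^i_t-K^{i*}_t)^\top R^iK^i_t+(K^{i*}_t)^\top R^i(K^i_t-K^{i*}_t)\\&+(G_t-G^*_t)^\top V^i_{t+1}G_t+(G^*_t)^\top V^i_{t+1}(G_t-G^*_t)+(G^*_t)^\top H_{t+1}G^*_t .\end{aligned}$$

All closed-loop and cost matrices are divisible by $z$, and by (5) all gains are divisible by $sz^3$. By Lemma 4, the gain differences are then divisible by $sz^{\kappa+1}$, and $G_t-G^*_t$ is divisible by $s^2z^{\kappa+2}$. Backward induction shows that $H_t$ is divisible by $s^2z^{\kappa+4}$.

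Since $K^*$ is itself a $\kappa$-profile, Lemma 3 gives $\|H_t\|\le4q\mu/(1-\mu)$. Apply the maximum principle in each variable to $H_t/(s^2z^{\kappa+4})$. Its norm at $(1,1)$ is at most its largest norm on $|z|=r$, $|s|=\lambda^{-1/2}$, which gives the stated bound. ∎

For completeness, we check that $K^\kappa$ is what the algorithm finds.

**Lemma 5.** *If $0<2\tau L\le1$, then for every $\kappa\le\infty$ the iterates converge to $K^\kappa$ at a linear rate.*

**Proof.** By (1), Lemma 3 applies with $r=1$. Argue backward in $t$, and suppose the gains at all later times converge at a linear rate. The computed matrices $P^i_{t+1}$ are polynomials in those gains, so they do too. The update at time $t$ is thus an affine map of $(K^i_t)_i$ whose coefficients converge at a linear rate. The limiting map fixes $K^\kappa_t$. In the norm $\max_i\|K^i_t\|$, its Lipschitz constant is at most

$$1-2\tau\sigma_R+2\tau N\gamma_B^2\cdot2qT=1-2\tau\sigma_R(1-\lambda/35)<1 .$$

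So the error after $m$ iterations eventually satisfies $e_{m+1}\le\rho e_m+O(\rho^m)$ for some $\rho<1$, and it decays geometrically. ∎

We now turn to the main result. With the abbreviations

$$g=\frac{(1-\alpha)^2\gamma}{2L^4(1+L)^2},\qquad h=\frac{L^2(1+L)^2}{(1-\alpha)^2},\qquad L_P=\frac{L^3(1+L^2)}{1-\alpha^2},$$

the constants of SSG are

$$M=\max(2L+1,L_P),\qquad\eta=h\Big(\frac{2M^2}g+g+M^2\Big),\qquad\frac1\phi=\frac2g+\Big(1+\frac{2M}g\Big)^2\frac{M(1+\eta M)}h+\eta,$$

$$\psi=\frac{M^2-\eta^2}{M^2+\eta^2},\qquad\beta=\frac{M\sqrt\psi}{\phi^2},\qquad\Psi=\frac{1+\sqrt\psi}2,\qquad\Omega=\frac{\beta\Psi}{1-\Psi}\sup_{d\ge0}f(d)\Big(\frac{\sqrt\psi}\Psi\Big)^d,$$

$$\Delta=\frac{L\Omega}{1-\psi/(2\beta^2)}\cdot\frac{\beta^2}{1-\psi}\Big((1+LL_P)\Big(\frac{2L^2L_P}\gamma+\Omega\Big)+2LL_P\Big).$$

Here $f(d)$ bounds the number of nodes at distance $d$ from any node. SSG state that $\psi\in(0,1)$ and $\beta\ge1$. This is not automatic, since the formula for $\psi$ can be negative, and then $\Psi$ is not real. We take the constants in their stated range. Remark 7 covers all parameter values.

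**Theorem 6 (SSG's Theorem 8, strengthened).** *In the model of Section 2, with $\psi\in(0,1)$ and $\beta\ge1$, every $\kappa$-profile $K$ satisfies, for all $i$ and $\kappa$,*

$$|J^i(K)-J^i(K^*)|\le L2^{-\kappa}\|x_0\|^2\le\Delta\Psi^\kappa\|x_0\|^2,$$

$$|C^i(K)-C^i(K^*)|\le L2^{-\kappa}\,\mathbb E\|x_0\|^2\le\Delta\Psi^\kappa\,\mathbb E\|x_0\|^2 .$$

*In particular, this holds for the limit $K^\kappa$ of SSG's Algorithm 1.*

**Proof for Theorem 6:** Since $\psi>0$, the AM–GM inequality gives $M>\eta\ge hM(2\sqrt2+M)$. If $L\ge0.35$, then $h(2\sqrt2+M)>0.223\cdot4.52>1$, a contradiction. So $L<0.35$, and $r=2$ gives $\mu\le2/3$. By Theorem 1,

$$\|V^i_t-V^{i*}_t\|\le\tfrac12L\lambda2^{-\kappa}.$$

By (3), the two cost differences are at most this quantity times $\|x_0\|^2$ and $v$, respectively. Lemma 2 now gives the first inequality in each line. For the second, note that $\Psi\ge1/2$ and $f(0)\ge1$. Hence $\Omega\ge\beta\ge1$ and $\Delta\ge L\beta^2\ge L$. ∎

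**Remark 7.** With no condition on $\psi$ or $\beta$, inequality (1) allows $r=21/20$, for which $\mu\le0.92$. So both cost bounds always hold with $92L(20/21)^\kappa$ in place of $L2^{-\kappa}$.

Comparison with Theorem 3.3 of Shin et al. (2023) suggests that $\psi=(M^2-\phi^2)/(M^2+\phi^2)$ may have been intended. That version of SSG's theorem follows as well, for all parameter values. Indeed, $1/\phi\ge(1+2/g)^2\eta/h\ge(8/g)g=8$. This gives $\Psi\ge\psi\ge63/65>20/21$ and $\beta>60$, so $\Delta\ge L\beta^2>92L$.

## 4. Numerical Examples

Two exactly solvable games show that Assumption 4 cannot be omitted. They play no part in the proof above.

Take $L=0.1$, $\alpha=0$, $\gamma=5\cdot10^{-5}$ and $X_0=W=I$. Then $\psi\approx0.95$ and $\Omega\ge\beta>10^8$, and $\Delta$ does not depend on $T$. Put $a=0.002$ and $\ell=0.05$.

In both games the matrix bounds of Assumption 2 are immediate. Stabilizability holds because $BK=A$ and $(Q^i)^{1/2}K=A^\top$ each have a solution of norm below $0.1$. The graphs are complete, so only $\kappa=0$ changes any gain. All gains considered have norm at most $40$. Thus the conclusion $\|K^{i*}_t-K^i_t\|\le\Omega\Psi^\kappa$ of SSG's Theorem 7 holds.

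**The stationary point of the algorithm.** Take $N=2002$ scalar agents and $e=(1,\dots,1)^\top/\sqrt N$. Let

$$A=aee^\top,\qquad B^i=\ell e,\qquad Q^i=0.02I,\qquad R^i=0.02\ell^2.$$

Let $m$ be the size of a neighborhood, so $m=N$ for the NE and $m=1$ for $\kappa=0$. By backward induction, $P^i_{t+1}e=0.02\,p\,e$ for some $p\ge1$ independent of $i$, and (4)–(5) have the unique solution

$$F^i_t=\frac a{1+mp}ee^\top,\qquad\ell K^i_t=\frac{ap}{1+mp}e^\top .$$

So Assumption 3 holds, and $J^i(K^*)$ is bounded in $T$. For $\kappa=0$, the true closed loop multiplies $e$ by $a(1-Np/(1+p))$, which has modulus at least $a(N/2-1)=2$. The cost from $x_0=e$ is at least $0.02\cdot4^T$, so the cost bound fails for large $T$.

**Truncation of the Nash gains.** Take two scalar agents, with the upper signs for agent $0$ and the lower signs for agent $1$:

$$A=\begin{pmatrix}0&0\\a&0\end{pmatrix},\quad B^i=\ell\begin{pmatrix}1\\\pm1\end{pmatrix},\quad Q^i=0.01\begin{pmatrix}5&\mp2\\\mp2&1\end{pmatrix},\quad R^i=0.01\,\ell^2\Big(2+\frac a2\Big).$$

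Write $e_1,e_2$ for the standard basis. Substitution in (4)–(5) verifies the solution

$$K^{i*}_t=\mp40\,e_1^\top,\qquad G^*_t=(4+a)e_2e_1^\top,\qquad V^{i*}_t=Q^i+c_te_1e_1^\top,$$

with $c_t\ge0$ independent of $i$. The linear system for the gains at time $t$ has matrix

$$0.005\,a\ell^2I+(0.04+c_{t+1})\ell^2\begin{pmatrix}1&1\\1&1\end{pmatrix}\succ0,$$

so Assumption 3 holds. Since $(G^*_t)^2=0$, the cost $J^i(K^*)$ is bounded in $T$. Truncation at $\kappa=0$ leaves agent $0$ unchanged and sets the gain of agent $1$ to zero. The first coordinate of the state then doubles at each step. The cost from $x_0=e_1$ is at least $10^{-3}\cdot4^T$, so the bound fails again, even for a unilateral change.

## 5. Conclusion & Future Work

After a complex rescaling, the local and global Riccati recursions stay bounded and agree to low order. These two facts give SSG's cost bound, with smaller constants and no growth condition on the graph. The noise condition is used only through Lemma 2, and the examples show that some such condition is needed. It would be useful to replace it by a condition involving the degree of the graph rather than the number of players.
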